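# Global Acceleration of Policy Gradient Methods for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods solve the linear quadratic regulator (LQR) from any stabilizing gain $K_0$, although the cost $C$ is not convex. The global iteration bounds of Fazel, Ge, Kakade and Mesbahi are at least linear in a condition number $\kappa$, which itself grows with $C(K_0)$. On convex problems momentum replaces such a factor by its square root, but gradient domination alone does not allow this. We show that LQR has enough further structure to be accelerated globally. With restarted momentum, the natural policy gradient bound improves from $\kappa$ to $\sqrt\kappa$, which is optimal among gradient span methods. For a fixed system, it reaches accuracy $\varepsilon$ in $O(\sqrt{C(K_0)}+\log(1/\varepsilon))$ iterations. A version using only costs and ordinary gradients needs $\tilde O(C(K_0)^{3/2})+O(\log(1/\varepsilon))$ iterations. Without momentum, the two methods with their standard stepsizes can require $\Omega(C(K_0))$ and $\Omega(C(K_0)^2)$ iterations. The accelerated natural gradient rate also holds in the model free setting.

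## 1 Introduction

The linear quadratic regulator is the standard test case for the theory of direct policy search. Fazel et al. [1] proved that gradient descent and the natural policy gradient find its optimal controller at a linear rate. That rate is governed by a small stepsize, which must accommodate the largest curvature on the initial sublevel set.

In convex optimization, the remedy for a small stepsize is momentum. This paper shows that momentum also works for LQR, from every stabilizing initial gain and with explicit constants.

### 1.1 The optimal control problem

The state evolves as $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^k$ and $x_0\sim\mathcal D$. The policy $u_t=-Kx_t$ has cost and state correlation matrix
$$C(K)=\mathbb E\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t),\qquad \Sigma_K=\mathbb E\sum_{t\ge0}x_tx_t^\top .$$
Our assumptions are those of [1, Theorem 7]: the matrices $Q$, $R$ and $\Sigma_0=\mathbb E x_0x_0^\top$ are positive definite, and the initial cost $F:=C(K_0)$ is finite. Then $C(K)$ is finite exactly when $A-BK$ is stable.

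Let $K^*$ be the optimal gain, and write $\Delta(K)=C(K)-C(K^*)$. Put
$$\mu=\sigma_{\min}(\Sigma_0),\qquad m=\sigma_{\min}(R),\qquad L=\|R\|+\|B\|^2F/\mu .$$
The rates depend on three ratios, each at least one:
$$\nu=\frac{\|\Sigma_{K^*}\|}{\mu},\qquad \kappa=\frac Lm,\qquad \chi=\frac{F}{\mu\,\sigma_{\min}(Q)} .$$

### 1.2 Contributions of this work

- **(The natural policy gradient)** The iteration bound of [1, Theorem 7] is $\nu\kappa\log(\Delta(K_0)/\varepsilon)$. We obtain $O(\nu\sqrt\kappa\log(\Delta(K_0)/\varepsilon))$, with no burn-in period and no additional dimension factor.
- **(The plain gradient)** In [1], the coefficient of the logarithm is a polynomial of order at least $\nu\kappa\chi$. Following their Lemmas 24 and 25 gives it degree five in $C(K_0)$. We obtain the coefficient $\tilde O(\nu(\kappa\chi)^{3/4})$, which has degree $3/2$, plus $O(\chi)$ iterations that do not depend on $\varepsilon$.
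- **(Lower bounds)** The factor $\sqrt\kappa$ is optimal for gradient span methods. Moreover, no sharper analysis of the momentum-free methods with their standard stepsizes can give either of our rates.
- **(Model free case)** The natural gradient iteration count of [1, Theorem 9] improves in the same way, with polynomially many simulated steps.

Each of our iterations uses one gradient and a line search with logarithmically many cost evaluations. All iterates are stabilizing, although rejected trial points of the line search need not be. We do not improve the factor $\nu$ or the Gauss–Newton case of [1].

### 1.3 Related work

**Policy optimization for LQR.** Bu et al. [2] improved the stepsizes of [1]. In particular, their natural gradient step is inversely proportional to the current curvature $\|G_K\|$, defined below. The continuous time problem is treated in [3, 4]. The global bounds in these works are not accelerated. Sample complexity has been sharpened in [4, 5, 6, 7]. Our model free result reduces the number of policy updates, and does not improve those sample bounds.

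The closest work is that of Feng and Ni [8], who analyze a restarted heavy ball method for continuous time LQR. Their initial sublevel set must lie in a convex set of stabilizing gains. Their accelerated rate is asymptotic: it involves the condition number at the optimum and a prefactor that is not quantified. Our bounds count every iteration from an arbitrary stabilizing gain.

**Acceleration without convexity.** Smooth gradient dominated functions can be accelerated locally [9], but in general not globally [10]. Global results are available when the gradient correlates with the straight line to a minimizer [11, 12, 13]. Such conditions make the sublevel sets star-shaped, and they fail for LQR (Section 3).

**Techniques.** Frictionless dynamics with resets appear in [14, 15]. Wang et al. [16] analyze them for convex functions by averaging along a trajectory, and our Lemma 9 is a discrete, non-convex argument of that kind. Searching along the momentum direction by bisection follows Hinder et al. [11]. The exponential weight in our second line search is a deterministic relative of the random scaling in [17]. Clipping under gradient-dependent smoothness follows [18]. The ingredients specific to this paper are the transport of momentum by $\Sigma_K^{-1}$, a global Lipschitz bound for $K\mapsto\Sigma_K^{-1}$, and the resulting Lipschitz field that replaces $K-K^*$.

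## 2 Preliminaries and Background

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. For stabilizing $K$, let $A_K=A-BK$, and let $P_K$ solve $P_K=Q+K^\top RK+A_K^\top P_KA_K$. Define
$$G_K=R+B^\top P_KB,\qquad E_K=G_KK-B^\top P_KA .$$
By [1, Lemmas 1 and 6], $\nabla C(K)=2E_K\Sigma_K$, and whenever $K$ and $K+Z$ are both stabilizing,
$$C(K+Z)-C(K)=2\langle E_K,Z\Sigma_{K+Z}\rangle+\operatorname{Tr}(\Sigma_{K+Z}Z^\top G_KZ).\tag{1}$$
In particular $E_{K^*}=0$. Let $\mathcal K=\{K:C(K)\le F\}$. The following facts are essentially those of [1].

**Lemma 1.** *For $K\in\mathcal K$,*
$$\Sigma_K\succeq\mu I,\qquad \operatorname{Tr}\Sigma_K\le\chi\mu,\qquad mI\preceq G_K\preceq LI,\qquad |K-K^*|^2\le\frac{\Delta(K)}{\mu m},$$
$$C(K-E_K/L)\le C(K)-\mu|E_K|^2/L .$$
*Consequently $\nu\le\chi$, $|E_K|^2\le L\Delta(K)/\mu$, and $|\nabla C(K)|\le2\chi\sqrt{\mu L\Delta(K)}$.*

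*Proof.* The first three bounds follow from $\Sigma_K\succeq\Sigma_0$, $C(K)\ge\sigma_{\min}(Q)\operatorname{Tr}\Sigma_K$ and $C(K)\ge\mu\|P_K\|$. The fourth follows from (1) based at $K^*$. For $Z=-E_K/L$ and $K'=K+Z$,
$$Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K=Z^\top E_K+E_K^\top Z+Z^\top G_KZ\preceq-E_K^\top E_K/L .$$
Summing this along the trajectory of $K'$ gives the descent inequality. The consequences follow since $K^*\in\mathcal K$ and $C(K')\ge C(K^*)$. ∎

## 3 The Optimization Landscape

The stabilizing gains need not be star-shaped about $K^*$. Take $B=Q=I_2$, $A=10e_1e_2^\top$, and $R$ a large multiple of $I_2$, so that $K^*$ is close to $0$. The gain $K=A-A^\top$ is stabilizing, but $A-K/2$ has eigenvalues $\pm5$. So the vector $K-K^*$, on which convex acceleration proofs rely, needs a replacement.

The replacement rests on a perturbation bound. Unlike [1, Lemma 16], it holds for gains at any distance from each other, even if the segment between them contains unstable gains.

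**Lemma 2 (Global perturbation).** *If $\operatorname{Tr}\Sigma_K\le t\mu$ and $\operatorname{Tr}\Sigma_{K'}\le t\mu$, then*
$$\|\Sigma_K^{-1}-\Sigma_{K'}^{-1}\|\le\frac{4\sqrt t}{\mu}\|B\||K-K'|,\qquad \|\Sigma_K^{-1}\Sigma_{K'}-I\|\le4t\|B\||K-K'| .$$

**Lemma 3 (Local smoothness).** *If $K\in\mathcal K$ and $16\chi\|B\||Z|\le1$, then $K+Z$ is stabilizing and*
$$\big|C(K+Z)-C(K)-\langle\nabla C(K),Z\rangle\big|\le\big(8\chi\|B\||\nabla C(K)|+2\chi\mu L\big)|Z|^2 .$$

Both lemmas are proved in Appendix A. To each of the two methods we attach a search direction $g$, a comparison field $X$ and a constant $\omega$. The field is used only in the analysis.

| | $g(K)$ | $X(K)$ | $\omega$ |
|---|---|---|---|
| natural | $E_K=\frac12\nabla C(K)\Sigma_K^{-1}$ | $(K-K^*)\Sigma_{K^*}$ | $1$ |
| plain | $\nabla C(K)/(2\mu)$ | $\mu(K-K^*)\Sigma_{K^*}\Sigma_K^{-1}$ | $5\sqrt{\kappa\chi}$ |

**Lemma 4 (A Lipschitz comparison field).** *In both cases, for $K,K'\in\mathcal K$,*
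$$2\langle g(K),X(K)\rangle\ge\Delta(K)+\frac m{\nu\mu}|X(K)|^2,\qquad |X(K)-X(K')|\le\nu\mu\omega|K-K'| .$$
*In particular, $\Delta(K)\le(\nu\mu/m)|g(K)|^2$.*

*Proof.* Let $W=(K-K^*)\Sigma_{K^*}$. Identity (1) with $Z=K^*-K$ gives
$$2\langle E_K,W\rangle\ge\Delta(K)+m\,|(K-K^*)\Sigma_{K^*}^{1/2}|^2\ge\Delta(K)+\frac m{\nu\mu}|W|^2 .$$
In both cases $\langle g(K),X(K)\rangle=\langle E_K,W\rangle$ and $|X(K)|\le|W|$. This proves the first inequality. Maximizing $2|g||X|-\frac m{\nu\mu}|X|^2$ over $|X|$ gives the last claim.

The Lipschitz bound is immediate in the natural case. In the plain case,
$$X(K)-X(K')=\mu(K-K')\Sigma_{K^*}\Sigma_K^{-1}+\mu(K'-K^*)\Sigma_{K^*}(\Sigma_K^{-1}-\Sigma_{K'}^{-1}).$$
By Lemmas 1 and 2, this has norm at most $\nu\mu\big(1+4\|B\|\sqrt{\chi F/(\mu m)}\big)|K-K'|$. Finally, $\|B\|^2F/(\mu m)\le\kappa$. ∎

The first inequality is the familiar source of gradient domination. The Lipschitz property is what permits acceleration.

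## 4 Main Results

### 4.1 Model-based optimization: exact gradient methods

Let $\Theta=(20\kappa\chi)^3$. The parameters are as follows, with $r=\infty$ if $B=0$.

| | stepsize $\eta$ | transport $J(K)$ | clipping radius $r$ | search range $S$ |
|---|---|---|---|---|
| natural | $1/L$ | $\mu\Sigma_K^{-1}$ | $\infty$ | $1$ |
| plain | $1/(4\chi L)$ | $I$ | $1/(32\chi\Vert B\Vert)$ | $\log\Theta$ |

The method runs in epochs of $M=\lceil(m\eta\omega S)^{-1/2}\rceil$ iterations. In the natural case $M=\lceil\sqrt\kappa\rceil$. No parameter depends on $\nu$ or $\varepsilon$.

> **Algorithm 1 (one epoch, starting from $K_0$).** Set $V_0=0$ and $Y_0=K_0$. If $g(K_0)=0$, stop. Otherwise, for $n=0,\dots,M-1$:
>
> 1. If $n\ge1$, find $s_n\in[0,S]$ by the line search below, and set $Y_n=K_n+s_nV_nJ(K_n)$.
> 2. Set $g_n=c_n\,g(Y_n)$, where $c_n=\min\{1,\ r/(\eta|g(Y_n)|)\}$.
> 3. Set $K_{n+1}=Y_n-\eta g_n$ and $V_{n+1}=V_n-\eta g_n$.
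>
> The next epoch starts from $K_M$, with the same value of $F$.

The first step of an epoch fixes the tolerance $\tau$ for its line searches. Define
$$\gamma=\mu\eta|g_0|^2,\qquad \tau=\frac{\gamma}{6M},\qquad \varphi(s)=C\big(K_n+sV_nJ(K_n)\big)-C(K_n),$$
where $\varphi$ may take the value $+\infty$.

- **Natural line search.** If $\varphi(1)\le\tau$, return $1$. Otherwise bisect $[a,b]=[0,1]$. At the midpoint $s$, set $a=s$ if $\varphi(s)<\tau/2$, set $b=s$ if $\varphi(s)>\tau$, and otherwise return $s$.
- **Plain line search.** Let $\psi(s)=e^{-s}(\varphi(s)-\tau)$. Bisect $[a,b]=[0,S]$ exactly $\lceil\log_2(40\chi^2\Theta S)\rceil$ times. At the midpoint $s$, set $a=s$ if $\psi(s)<\psi(a)$, and otherwise set $b=s$. Return $a$.

**Theorem 5 (Global acceleration).** *Suppose $C(K_0)$ is finite, $\mu>0$ and $0<\varepsilon\le\Delta(K_0)/2$. Let $K_N$ be the gain after $N$ iterations in total. Then $C(K_N)-C(K^*)\le\varepsilon$ in each of the following cases.*

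- *Natural policy gradient case:*
$$N\ge\lceil\sqrt\kappa\rceil\,\Big\lceil60\,\nu\log\frac{\Delta(K_0)}\varepsilon\Big\rceil .$$
- *Plain gradient case: for an absolute constant $c$,*
$$N\ge c\,\nu\,(\kappa\chi)^{3/4}\sqrt{\log(2\kappa\chi)}\;\log\frac{\Delta(K_0)}\varepsilon+512\chi .$$

*All the gains $K_n$ and $Y_n$ have cost at most $C(K_0)$. An iteration uses one gradient and $O(\log(2\kappa\chi))$ cost values. In the natural case it also uses two state correlation matrices.*

**Corollary 6 (Dependence on the initial cost).** *Fix $(A,B,Q,R,\Sigma_0)$ and let $\varepsilon\le1/2$. Whenever an epoch ends at cost at most $F/2$, reset $F$ to the current cost. Then the natural and plain methods reach accuracy $\varepsilon$ within*
$$O\Big(\sqrt{C(K_0)}+\log\tfrac1\varepsilon\Big)\quad\text{and}\quad O\Big(C(K_0)^{3/2}\sqrt{\log(2+C(K_0))}+\log\tfrac1\varepsilon\Big)$$
*iterations respectively, with constants depending only on the system.*

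**Proposition 7 (Lower bounds).**

1. *For every $\kappa_0>1$ and $N\ge1$ there is an instance with $d=1$, $K_0=0$, $\nu\le\chi=4/3$ and $\kappa\le\kappa_0+4/3$ that has the following property. Suppose a method keeps its gradient queries and its output $K_N$ in the span of the gradients it has already seen. Then after $N$ gradient queries,*
$$\Delta(K_N)\ge\frac1{8\kappa_0}\Big(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\Big)^{2N}\Delta(K_0).$$
2. *Let $A=0$ and $B=Q=R=\Sigma_0=I_2$. For every $F\ge32$ there is a $K_0$ of cost $F$ from which halving the cost takes:*
   - *at least $F/64$ steps $K\leftarrow K-\eta\nabla C(K)\Sigma_K^{-1}$, for any stepsizes $0\le\eta\le2/\|G_K\|$;*
   - *at least $F^2/128$ steps $K\leftarrow K-\eta\nabla C(K)$, for any stepsizes $0\le\eta\le2/\|\nabla^2C(K)\|$.*

When $d=1$, Algorithm 1 is a span method. Part 1 therefore shows that the coefficient $\sqrt\kappa$ of $\log(1/\varepsilon)$ is optimal in this class.

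The core of Theorem 5 is the analysis of one epoch, which we give here. We call its starting point $K_0$ and use only $K_0\in\mathcal K$. Write $\Delta_0=\Delta(K_0)$. Appendix B shows that every iteration satisfies
$$\begin{aligned}
&\text{(a)}\quad C(Y_n)-C(K_n)\le\min\{0,\ 2\mu\langle g_n,V_n\rangle\}+2\tau,\\
&\text{(b)}\quad C(K_{n+1})\le C(Y_n)-\mu\eta|g_n|^2+\tau,\\
&\text{(c)}\quad |Y_n-K_n|\le S|V_n|,\\
&\text{(d)}\quad 2\langle g_n,X(Y_n)\rangle\ge c_n\Big(\Delta(Y_n)+\frac m{\nu\mu}|X(Y_n)|^2\Big)-\tau .
\end{aligned}$$
The slack in (b) and (d) is needed only in the model free case.

**Lemma 8 (Energy).** *Suppose (a) and (b) hold for iterations $0,\dots,n-1$, where $1\le n\le M$. Then*
$$C(K_n)\le C(K_0)-\frac\gamma2,\qquad \frac\mu\eta|V_n|^2\le C(K_0)-C(K_n)+3n\tau\le2\Delta_0 .$$
*Moreover $\tau\le\Delta_0$, and $C(K_n)+2\tau\le C(K_0)$.*

*Proof.* The first entry of the minimum in (a), together with (b), gives $C(K_{j+1})\le C(K_j)-\mu\eta|g_j|^2+3\tau$. Sum over $j$. Since $\mu\eta|g_0|^2=\gamma$ and $3M\tau=\gamma/2$, the first claim follows. It implies $3M\tau\le C(K_0)-C(K_n)\le\Delta_0$, which gives the last two claims.

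Next, expand
$$\frac\mu\eta|V_{j+1}|^2=\frac\mu\eta|V_j|^2-2\mu\langle g_j,V_j\rangle+\mu\eta|g_j|^2 .$$
By the second entry in (a) and by (b), the energy $C(K_j)+\frac\mu\eta|V_j|^2$ increases by at most $3\tau$ per iteration. This gives the bound on $V_n$. ∎

**Lemma 9 (Progress in one epoch).** *Suppose (a)–(d) hold throughout the epoch, $S\ge1$, $M^2\ge1/(m\eta\omega S)$, and $c_n=1$ for at least half of the iterations. Then*
$$\Delta(K_M)\le\Big(1-\frac1{60\,\nu\omega S}\Big)\Delta_0 .$$

*Proof.* Let $D=C(K_0)-C(K_M)+\gamma/2$ and $v=\sqrt{\eta D/\mu}$. By Lemma 8 and (a), every $Y_n$ lies in $\mathcal K$, and
$$\gamma\le D\le2(\Delta_0-\Delta(K_M)).$$
By (a) and (b),
$$C(K_M)\le C(K_n)+3(M-n)\tau,\qquad C(K_M)\le C(Y_n)+\gamma/2 .$$
The first of these, with Lemma 8, gives $|V_n|\le v$ for all $n\le M$.

Put $X_n=X(Y_n)$ and $\xi=\min_n|X_n|$. We have $Y_n-Y_{n-1}=(Y_n-K_n)+(V_n-V_{n-1})$, so (c) gives $|Y_n-Y_{n-1}|\le3Sv$. By Lemma 4,
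$$|X_n-X_{n-1}|\le3\nu\mu\omega Sv,\qquad |X_{M-1}|\le\xi+3M\nu\mu\omega Sv .$$
Since $\eta g_n=V_n-V_{n+1}$ and $V_0=0$, summation by parts yields
$$\eta\sum_{n=0}^{M-1}\langle g_n,X_n\rangle=\sum_{n=1}^{M-1}\langle V_n,X_n-X_{n-1}\rangle-\langle V_M,X_{M-1}\rangle\le6M\nu\mu\omega Sv^2+v\xi .$$
On the other hand, (d) gives
$$2\sum_{n=0}^{M-1}\langle g_n,X_n\rangle\ge\frac M2\Big(\min_n\Delta(Y_n)+\frac{m\xi^2}{\nu\mu}\Big)-M\tau .$$
Combining the two bounds and maximizing over $\xi$,
$$\min_n\Delta(Y_n)\le2\tau+24\nu\omega SD+\frac{4v\xi}{\eta M}-\frac{m\xi^2}{\nu\mu}\le2\tau+24\nu\omega SD+\frac{4\nu D}{m\eta M^2}.$$
The last term is at most $4\nu\omega SD$, and $2\tau+\gamma/2\le D$. Hence
$$\Delta(K_M)\le29\nu\omega SD\le58\nu\omega S\,(\Delta_0-\Delta(K_M)).$$
Rearranging, with $\nu\omega S\ge1$, proves the claim. ∎

### 4.2 Model free optimization: sample based methods

Now suppose that the system is available only through finite rollouts from independent initial states, with states and costs observed. As in [1], the scalar parameters used for tuning are taken as known.

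Run the natural version of Algorithm 1, with $M=\lceil\sqrt\kappa\rceil$, on rollout estimates of $\min\{C,2F\}$, $\Sigma_K$ and $E_K$. Stop if the estimated direction at the start of an epoch satisfies $|g_0|^2\le m\varepsilon/(4\chi\mu)$.

**Theorem 10 (Acceleration in the model free setting).** *Under the assumptions of Theorem 5, suppose also that $\|x_0\|\le L_0$ almost surely. With probability at least $1-\delta$, the gain obtained on stopping, or after*
$$\lceil\sqrt\kappa\rceil\,\Big\lceil120\,\nu\log\frac{\Delta(K_0)}\varepsilon\Big\rceil$$
*iterations if that comes first, satisfies $C(K)-C(K^*)\le\varepsilon$. The total number of simulated steps is polynomial in*
$$d,\ k,\ L_0,\ F,\ \|B\|,\ \|R\|,\ 1/\mu,\ 1/m,\ 1/\sigma_{\min}(Q),\ 1/\varepsilon,\ \log(1/\delta).$$

**Proof sketch.** Until the method stops, $\tau$ is at least an inverse polynomial. Estimates of inverse polynomial accuracy therefore preserve (a)–(d), and Lemma 9 applies. The full proof is in Appendix C.

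## 5 Conclusions and Discussion

The LQR gradient correlates with a vector field that is Lipschitz on the whole initial sublevel set. This is enough for restarted momentum to accelerate policy search, even when the straight line to the optimum leaves the stabilizing set.

**Open problems.**

- For the natural gradient, can the factor $\nu$ also be replaced by its square root?
- For the plain gradient, the exponent $3/4$ comes from the Lipschitz constant $\omega$. We do not know whether it can be lowered to $1/2$.
- Can the same rates be attained when every trial point must be stabilizing?

## A Perturbation analysis

**Proof of Lemma 2.** Write $\Sigma=\Sigma_K$. For $z$ on the unit circle, put
$$\Phi=(I-zA_K)^{-1},\qquad \Psi=\Phi\Sigma_0^{1/2}.$$
Primes denote the same objects for $K'$, and $\dagger$ denotes the conjugate transpose. Let $\oint$ denote the average over the circle. By Parseval's identity, $\Sigma=\oint\Psi\Psi^\dagger$.

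Substituting $zA_K=I-\Phi^{-1}$ into $\Sigma_0=\Sigma-A_K\Sigma A_K^\top$ gives the standard decomposition of the spectral density,
$$\Psi\Psi^\dagger=\Phi\Sigma+\Sigma\Phi^\dagger-\Sigma .$$
For a unit vector $u$ and $y=\Sigma^{-1}u$, it follows that
$$\|\Psi^\dagger y\|^2\le2\operatorname{Re}(u^\dagger\Phi^\dagger y)\le2\|\Phi^\dagger y\|\le2\mu^{-1/2}\|\Psi^\dagger y\| .$$
Thus $\|\Sigma^{-1}\Psi\|\le2/\sqrt\mu$ at every point of the circle.

Let $W=A_K-A_{K'}$. Then $\Phi-\Phi'=z\Phi W\Phi'=z\Phi'W\Phi$. Using the first form in the first term below and the second form in the second,
$$\Sigma-\Sigma'=\oint\big[(\Phi-\Phi')\Sigma_0\Phi'^\dagger+\Phi\Sigma_0(\Phi-\Phi')^\dagger\big]=\oint\Psi H\Psi'^\dagger,$$
where
$$H=z\,\Sigma_0^{-1/2}W\Psi'+\bar z\,\Psi^\dagger W^\top\Sigma_0^{-1/2}.$$
We have $\oint\|\Psi\|^2\le\operatorname{Tr}\Sigma\le t\mu$, and likewise for $\Psi'$. Hence $(\oint\|H\|^2)^{1/2}\le2\sqrt t\,\|W\|$. Also $\oint\|\Psi'^\dagger\Sigma'^{-1/2}u\|^2=1$ for every unit vector $u$. By Cauchy–Schwarz,
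$$\|\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1/2}\|\le4\sqrt{t/\mu}\,\|W\| .$$
Now $\|W\|\le\|B\||K-K'|$. Multiplying on the right by $\Sigma'^{-1/2}$, of norm at most $\mu^{-1/2}$, gives the first claim. Multiplying instead by $\Sigma'^{1/2}$, of norm at most $\sqrt{t\mu}$, gives the second. ∎

**Proof of Lemma 3.** The function $f(s)=\operatorname{Tr}\Sigma_{K+sZ}$ is continuous from $[0,1]$ to $[0,\infty]$. Indeed, it is continuous where the gain is stabilizing and infinite elsewhere, and it is lower semicontinuous as a sum of nonnegative polynomials.

Whenever $f(s)\le2\chi\mu$, Lemma 2 gives
$$\|\Sigma_K^{-1}\Sigma_{K+sZ}-I\|\le8\chi\|B\||Z|\le\tfrac12 .$$
The eigenvalues of $\Sigma_K^{-1}\Sigma_{K+sZ}$ are then at most $3/2$. So $\Sigma_{K+sZ}\preceq\frac32\Sigma_K$, and $f(s)\le\frac32\chi\mu$. Since $f(0)\le\chi\mu$, continuity shows that these bounds hold on all of $[0,1]$.

The first term of (1) equals $\langle\nabla C(K)\Sigma_K^{-1}\Sigma_{K+Z},Z\rangle$. The second lies between $0$ and $2\chi\mu L|Z|^2$. The claim follows. ∎

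## B Analysis: the exact case

### B.1 The gradient step

**Lemma 11.** *If $Y_n\in\mathcal K$, then $C(K_{n+1})\le C(Y_n)-\mu\eta|g_n|^2$. If $c_n<1$, then $\mu\eta|g_n|^2\ge F/(256\chi)$. In every epoch, $1+\Delta_0/\tau\le\Theta$.*

*Proof.* In the natural case, the descent inequality is part of Lemma 1. In the plain case, put $g=g(Y_n)$ and $Z=-\eta c_ng$. Since $|Z|\le r$, Lemma 3 gives
$$C(Y_n+Z)-C(Y_n)\le-\mu\eta c_n|g|^2\big(2-16\chi\|B\||Z|-2\chi L\eta c_n\big)\le-\mu\eta c_n|g|^2\le-\mu\eta|g_n|^2 .$$
If $c_n<1$, then
$$\mu\eta|g_n|^2=\frac{\mu r^2}\eta=\frac{\mu L}{256\chi\|B\|^2}\ge\frac F{256\chi}.$$

For the last claim, if $c_0=1$ then Lemma 4 gives $\Delta_0\le\nu\gamma/(m\eta)\le4\kappa\chi^2\gamma$. If $c_0<1$, then $\Delta_0\le F\le256\chi\gamma$. Since $M\le3\sqrt{\kappa\chi}$, in both cases $\Delta_0/\tau\le18\cdot256\,(\kappa\chi)^3\le\Theta-1$. ∎

### B.2 The line searches

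In this subsection $1\le n<M$, and (a) and (b) hold for all earlier iterations of the epoch. Lemma 8 is therefore available.

**Lemma 12.** *Let $|U|\le|V_n|$ and $\varphi(s)=C(K_n+sU)-C(K_n)$. If $\varphi(s)\le2\tau$ and $0\le h\le1/(24\chi)$, then*
$$\varphi(s+h)-\varphi(s)\le h\varphi'(s)+36\chi^2\Delta_0h^2\le5\chi\Delta_0h .$$

*Proof.* By Lemma 8, the gain $K=K_n+sU$ has cost at most $C(K_0)$. The same lemma and $\eta\le1/L$ give $|U|^2\le2\Delta_0/(\mu L)$. Hence $\|B\||U|\le\sqrt2$ and, by Lemma 1, $|\nabla C(K)||U|\le2\sqrt2\,\chi\Delta_0$.

Lemma 3 applies to $Z=hU$. Its coefficient of $h^2$ is at most $32\chi^2\Delta_0+4\chi\Delta_0$, which gives the first inequality. The second uses $\varphi'(s)\le3\chi\Delta_0$. ∎

Since $\|J(K_n)\|\le1$, the lemma applies to $U=V_nJ(K_n)$.

**Lemma 13.** *Each line search uses $O(\log\Theta)$ cost values, and its output satisfies (a) and (c). In the plain case, also $C(Y_n)\le C(K_n)$.*

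*Proof.* Condition (c) holds because $s_n\le S$ and $\|J(K_n)\|\le1$.

*Natural case.* The bisection maintains $\varphi(a)<\tau/2$ and $\varphi(b)>\tau$. If $b-a\le1/(24\chi\Theta)$, Lemmas 11 and 12 would give $\varphi(b)-\varphi(a)<\tau/4$. So the search ends after $O(\log\Theta)$ steps. Its output satisfies $\varphi(s_n)\le\tau$, and either $s_n=1$ or $\varphi(s_n)>0$.

Apply (1) based at $Y_n$, with $Z=K_n-Y_n=-s_n\mu V_n\Sigma_{K_n}^{-1}$, and drop the nonnegative quadratic term. The transport cancels the factor $\Sigma_{K_n}$ in (1), leaving
$$\varphi(s_n)\le2s_n\mu\langle E_{Y_n},V_n\rangle.\tag{2}$$
If $s_n=1$, then (2) and $\varphi(s_n)\le\tau$ give (a). If $\varphi(s_n)>0$, then (2) shows that $\langle g_n,V_n\rangle>0$, so (a) follows from $\varphi(s_n)\le\tau$.

*Plain case.* Since $\varphi\ge-\Delta_0$, Lemma 11 gives
$$\psi(S)\ge-(\Delta_0+\tau)/\Theta\ge-\tau=\psi(0).$$
The bisection therefore maintains $\psi(a)\le-\tau$ and $\psi(a)\le\psi(b)$. The first inequality gives $\varphi(a)\le0$.

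At the end, $h=b-a\le1/(40\chi^2\Theta)$. We have $-2\Delta_0\le\varphi(a)-\tau<0$ and $e^h-1\le h+h^2$. So $\psi(a)\le\psi(b)$ gives
$$\varphi(a+h)-\varphi(a)\ge(e^h-1)(\varphi(a)-\tau)\ge h(\varphi(a)-\tau)-2\Delta_0h^2 .$$
Comparing with Lemma 12,
$$\varphi(a)\le\varphi'(a)+\tau+38\chi^2\Delta_0h\le\varphi'(a)+2\tau .$$
Since $\varphi(a)\le0$ and $0<c_n\le1$,
$$\varphi(a)\le c_n\varphi(a)\le c_n\varphi'(a)+2\tau=2\mu\langle g_n,V_n\rangle+2\tau .$$
This proves (a). ∎

### B.3 Convergence rates

**Proof of Theorem 5.** We verify (a)–(d) by induction within an epoch. Conditions (a) and (c) are trivial for $n=0$, and follow from Lemma 13 for $n\ge1$. By (a) and Lemma 8, $Y_n\in\mathcal K$. Then (b) follows from Lemma 11, and (d) from Lemma 4.

No iterate costs more than the starting point of its epoch. So an accuracy reached at the end of an epoch persists.

In the natural case, $c_n=1$ always and $\omega=S=1$. Lemma 9 applies to every epoch and gives the stated bound.

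In the plain case, the cost never increases, by Lemmas 11 and 13. By Lemma 11, there are at most $256\chi$ clipped iterations in the whole run. The epochs in which more than half of the iterations are clipped thus contain at most $512\chi$ iterations in total. Lemma 9 applies to all other epochs, so
$$M\Big\lceil60\nu\omega S\log\frac{\Delta(K_0)}\varepsilon\Big\rceil+512\chi$$
iterations suffice. Finally,
$$M\omega S\le2\sqrt{\kappa\chi\omega S}+\omega S=O\big((\kappa\chi)^{3/4}\sqrt{\log(2\kappa\chi)}\big).\qquad∎$$

**Proof of Corollary 6.** Call the period between two resets a stage. For a fixed system and $F\ge C(K^*)$, both $\kappa$ and $\chi$ are $O(F)$.

If $F\ge4C(K^*)$, then $\Delta(K)\le F/4$ implies $C(K)\le F/2$. By Theorem 5, such a stage lasts $O(\sqrt F)$ iterations in the natural case and $O(F^{3/2}\sqrt{\log(2+F)})$ in the plain case. These bounds sum geometrically over the stages.

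There are at most two stages with $F<4C(K^*)$. Each of them ends, or reaches accuracy $\varepsilon$, within $O(\log(1/\varepsilon))$ iterations. ∎

## C Analysis: the model free case

Here "polynomial" refers to the quantities listed in Theorem 10. Note that $1/F\le1/\varepsilon$.

**Lemma 14.** *For $\zeta>0$, the following estimates can be obtained with probability at least $1-\delta$, using a number of simulated steps that is polynomial also in $1/\zeta$.*

- *For any $K$, a number $\widehat C$ within $\zeta$ of $\min\{C(K),2F\}$.*
- *For $K\in\mathcal K$, matrices $\widehat\Sigma$ and $\widehat E$ with $\|\widehat\Sigma^{-1}\Sigma_K-I\|\le\zeta$ and $|\widehat E-E_K|\le\zeta$.*

*Proof.* Fix $0<\iota\le1/3$ and a rollout length $\ell\ge3\chi/\iota$. Let $C^\ell$ and $\Sigma^\ell$ be the cost and correlation matrix truncated to $\ell$ steps. Both are linear, order preserving functions of the initial second moment matrix.

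By Hoeffding's inequality applied entrywise, polynomially many initial states have an empirical second moment between $(1-\iota)\Sigma_0$ and $(1+\iota)\Sigma_0$, with the required probability. The rollout averages are then within factors $1\pm\iota$ of $C^\ell$ and $\Sigma^\ell$.

If $C^\ell>3F$, then the true cost and the empirical cost both exceed $2F$. Otherwise, some $t<\ell$ has $\mathbb E\|x_t\|^2\le3\chi\mu/\ell$, so $\mathbb Ex_tx_t^\top\preceq\iota\Sigma_0$. Splitting the trajectory at time $t$ gives, for every $T\ge\ell$,
$$C^T\le C^\ell+\iota C^T,\qquad \Sigma^T\preceq\Sigma^\ell+\iota\Sigma^T .$$
Thus $C^\ell\le C(K)\le C^\ell/(1-\iota)$, and similarly for $\Sigma_K$. Taking $\iota$ inverse polynomially small, and capping the empirical cost at $2F$, gives $\widehat C$ and $\widehat\Sigma$.

For $K\in\mathcal K$, Lemmas 1 and 3 show that an inverse polynomial increment in any coordinate keeps the cost below $2F$. They also show that the $kd$ forward differences of $C$ approximate $\nabla C(K)$, with error at most a polynomial times the increment. Estimate these differences using $\widehat C$, at an accuracy sufficiently finer than the increment. Then set $\widehat E=\frac12\widehat{\nabla C}\,\widehat\Sigma^{-1}$, using a sufficiently accurate $\widehat\Sigma$. ∎

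**Proof of Theorem 10.** Suppose that all estimates have accuracy $\zeta\le1$, with $\zeta^2\le m\varepsilon/(4\chi\mu)$. Further inverse polynomial upper bounds on $\zeta$ are imposed below.

If the method stops at $K$, then $|E_K|^2\le m\varepsilon/(\chi\mu)$, and Lemma 4 gives $\Delta(K)\le\varepsilon$. If it does not stop at the start $K_0$ of an epoch, then $|E_{K_0}|\le2|g_0|$. Therefore
$$\Delta_0\le4\nu\kappa\gamma,\qquad 1+\Delta_0/\tau\le\Theta,\qquad \tau\ge\frac{\varepsilon}{24\kappa\chi M}.$$
We verify (a)–(d) by induction, with $S=2$ and $c_n=1$. Lemmas 1 and 8 give polynomial bounds on $|V_n|$, and on $|E_K|$, $|\nabla C(K)|$ and $|X(K)|$ over $\mathcal K$.

*Condition (c).* This holds because $\|\mu\widehat\Sigma^{-1}\|\le1+\zeta\le2$.

*The line search.* Take $\zeta\le\tau/16$. If the estimate of $\varphi(s)$ is at most $\tau$, then the capped cost is at most $C(K_n)+9\tau/8\le F$. The cap is then inactive, and the estimate is within $\tau/8$ of $\varphi(s)$. If the estimate exceeds $\tau$, then $\varphi(s)>7\tau/8$.

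The bisection thus maintains $\varphi(a)<5\tau/8$ and $\varphi(b)>7\tau/8$. By Lemma 12, applied to half the search direction, it ends within $O(\log\Theta)$ steps. Its output has $\varphi(s_n)\le9\tau/8$, so $Y_n\in\mathcal K$. Also, either $s_n=1$ or $\varphi(s_n)>0$.

*Condition (a).* Inequality (2) now holds with $V_n\widehat\Sigma^{-1}\Sigma_{K_n}$ in place of $V_n$. The same two cases as in Lemma 13 give
$$\varphi(s_n)\le\min\{0,\ 2\mu\langle E_{Y_n},V_n\widehat\Sigma^{-1}\Sigma_{K_n}\rangle\}+9\tau/8 .$$
The second entry differs from $2\mu\langle g_n,V_n\rangle$ by at most $2\mu|V_n|(|E_{Y_n}|+1)\zeta$. For inverse polynomial $\zeta$, this is at most $7\tau/8$.

*Condition (b).* The exact step $Y_n-\eta E_{Y_n}$ lies in $\mathcal K$ and lowers the cost by at least $\mu\eta|E_{Y_n}|^2$. The gain $K_{n+1}$ is within $\eta\zeta$ of it. By Lemma 3, their costs differ by at most a polynomial times $\zeta$. The same is true of $\mu\eta|E_{Y_n}|^2$ and $\mu\eta|g_n|^2$. For inverse polynomial $\zeta$, the total error is at most $\tau$.

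*Condition (d).* This follows from Lemma 4 once $2\zeta|X(Y_n)|\le\tau$.

Lemma 9 now contracts $\Delta$ by a factor $1-1/(120\nu)$ in every epoch. While the estimates are accurate, the number requested is bounded by a fixed polynomial. Using fresh rollouts for each estimate and taking a union bound in Lemma 14 completes the proof. ∎

## D Lower bounds

**Proof of Proposition 7, part 1.** We embed the classical tridiagonal example [19] in LQR. Take $k=2N$, $x_0=1$, $Q=1$, $A=1/2$ and $B=e_1^\top$. Put
$$w=\frac{\kappa_0-1}4,\qquad \rho=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad R=I+wT,$$
where $T$ is tridiagonal, with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\rho)$.

Gershgorin's theorem gives $I\preceq R\preceq\kappa_0I$. Since $C(0)=4/3$, the stated bounds on $\nu$, $\chi$ and $\kappa$ hold. The identity $1+w(2-\rho-\rho^{-1})=0$ gives $R(\rho,\rho^2,\dots,\rho^k)^\top=we_1$.

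Here $\Sigma_K$ and $P_K$ are scalars, and
$$E_K=RK+P_K\big(e_1^\top K-\tfrac12\big)e_1 .$$
Each gradient query therefore adds at most one coordinate to the span, and $K_N$ is supported on the first $N$ coordinates. The equation $E_{K^*}=0$ shows that $K^*$ is a nonzero multiple of $(\rho^i)_{i\le k}$. Using (1) based at $K^*$,
$$\Delta(K_N)\ge|K_N-K^*|^2\ge\frac{\rho^{2N}}{1+\rho^{2N}}|K^*|^2,\qquad \Delta(0)\le\tfrac43\big(\kappa_0+\tfrac43\big)|K^*|^2\le4\kappa_0|K^*|^2 .$$
Dividing gives the claim. ∎

**Proof of Proposition 7, part 2.** For $K=ue_1e_2^\top+ve_2e_1^\top$ with $|uv|<1$, the matrix $G_K=I+P_K$ is diagonal. Its entries satisfy $G_1=2+v^2G_2$ and $G_2=2+u^2G_1$. Hence
$$C(K)=\frac{2(2+u^2+v^2)}{1-u^2v^2}-2 .$$
At $v=0$ we have $\Sigma_K=\operatorname{diag}(1+u^2,1)$ and $E_K=2K$. It follows that
$$C(K)=2+2u^2=\|G_K\|,\qquad \partial_v^2C=C(K)^2,\qquad \nabla C(K)=\nabla C(K)\Sigma_K^{-1}=4K .$$

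Start at $v=0$ with $2+2u^2=F$. Both methods keep $v=0$, and each step multiplies $u^2$ by $(1-4\eta)^2\ge1-8\eta$. While $C(K)\ge F/2$, the stepsize is at most $4/F$ for the natural gradient and at most $8/F^2$ for the plain gradient.

Halving the cost requires at least halving $u^2$, and hence $8\sum\eta\ge1/2$. This takes at least $F/64$ and $F^2/128$ steps respectively. ∎
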